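# Lossless LLM Caching with Random Response Lengths: The Optimal Cache and Its Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-aware caches for Large Language Models (LLMs) are analyzed as knapsacks in which each query has a fixed size. An LLM samples its response, however, so the size is random, and a cache that reacts to it changes what users are told. The replacement rule conjectured to be optimal for random sizes can end up serving only responses that the model almost never produces. We ask how much a cache can save if it is *lossless*, meaning that every answer has exactly the model's distribution. For independent requests, we show that the optimum over all lossless policies is the value of a linear program that couples the lengths of different responses. We then give a policy that knows nothing about the model, calls it only on a miss, and is exactly lossless in every round. On every request sequence, its regret against this program is $\tilde O(\ell T^{2/3})$, where $\ell$ is the number of responses that fit in the cache. The exponent $2/3$ is optimal even for three queries with known costs and popularities, so the $\sqrt T$ rate for fixed sizes does not survive. A variant also preserves the joint distribution of the answers to any number of distinct queries.

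## 1 Introduction

LLM services receive many repeated queries, and a cache of earlier responses avoids paying for them again. Zhu et al. (2023) modeled this as a learning problem in which the cost of a query is observed only on a miss. *Harnessing Query Heterogeneity for Cost-Effective Proactive Caching in LLM Inference* (Anonymous) and its successor (Yang et al., 2025) added heterogeneous sizes and obtained $\tilde O(\sqrt T)$ regret against the optimal knapsack.

These models make the cost of a query random, partly because the length of the response varies. Yet they treat the space occupied by that response as a constant. Zhu et al. (2023, Appendix B) identified random size as the more practical setting. They conjectured that it is optimal to evict the entry with the least expected cost per unit of realized size.

Random sizes create a difficulty that fixed sizes do not. Short responses are more likely to fit and to survive, so they are served more often. A brief refusal that the model rarely produces can become the permanent answer to a query. Minimizing cost without constraint rewards this behavior. We therefore ask:

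> How much can a cache save without changing the distribution of its answers, and how fast can that cache be learned?

Our contributions are as follows.

**Algorithmic Framework.** We propose the **Lossless Stream Cache**, which has three components.

1. *Coupled lengths.* It plans a random layout in which long responses to some queries coincide with short responses to others.
2. *Stopped samples.* It turns an estimated length distribution into an exactly unbiased one that always fits the plan. Estimation errors then affect cost but never the distribution of an answer.
3. *Delayed release.* It serves a stored response only after a waiting time that is independent of the length it was waiting for.

**Theoretical Analysis.** Theorem 1 identifies the optimal saving of lossless caching. Theorem 2 attains it with regret $\tilde O(\ell T^{2/3})$, on arbitrary request sequences and with no further dependence on the number of queries or the capacity. Theorem 3 shows that the exponent is optimal and that no logarithmic problem-dependent bound exists in general. Theorem 4 treats clients who see many answers.

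**The Conjectured Rule.** Section 5 shows that the rule of Zhu et al. can exceed the optimal unconstrained cost by an arbitrary factor, and can distort the answers almost completely.

## 2 Related work

The regret bounds of Zhu et al. (2023), Anonymous, and Yang et al. (2025) assume deterministic sizes. So do the bounds for adversarial requests of Paschos et al. (2019) and Mhaisen et al. (2022). We adopt from Anonymous the stream model and the idea of recommending a cache and waiting for its contents to arrive. The schedule on which we replan is the lazy leader of Kalai & Vempala (2005).

Exact preservation of the output distribution is the standard guarantee in speculative decoding (Leviathan et al., 2023) and distortion-free watermarking (Kuditipudi et al., 2024). As in watermarking, our guarantee averages over the randomness of the system. We know of no earlier study of this requirement under a cache capacity.

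Knapsacks with random sizes were studied by Dean et al. (2008). Jiang et al. (2022) accept each item with a probability that does not depend on its realized size, which is the closest earlier constraint to ours. In both works the distributions are known and each item is drawn once. A cache can draw again and thereby correlate the sizes it holds. Couplings that control a sum are the subject of joint mixability (Wang & Wang, 2016).

Exact sampling from an unknown distribution is the theme of Bernoulli factories (Keane & O'Brien, 1994; Niazadeh et al., 2021). Matching two samples so as to preserve a distribution appears in mechanism design (Hartline et al., 2011). Our construction is in the same spirit, with at most one sample per request and no storage for responses outside the cache.

## 3 Lossless Caching Setting

**Query, response and cost.** Let $\mathcal Q$ be a finite set of queries. Each call of the LLM on $q$ independently returns a response with law $\mu_q$ and incurs a cost in $[0,1]$ with mean $C^*(q)$. The cost may depend on the response. A query and its response together have an integer size in $\{1,\dots,s_{\max}\}$, whose law we denote by $\nu_q$. The cache has capacity $M\ge s_{\max}$. The policy knows $M$, $s_{\max}$ and the horizon $T$. Let $\ell$ be the largest number of distinct queries whose shortest possible responses fit together.

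**Stream policies.** In round $t$ a query $q_t$ arrives. The policy either serves a stored response to $q_t$ at no cost (a *hit*), or calls the LLM once and serves the fresh response (a *miss*). It may choose to miss while holding a response. It then keeps any subset of its stored and fresh responses of total size at most $M$. It may keep numerical records outside the cache, but a discarded response is lost. Requests are independent of the randomness of the LLM and the policy.

**Definition 1.** A policy is *$k$-lossless* for an LLM if, for every fixed request sequence and every set of at most $k$ rounds with distinct queries, the answers in those rounds are independent with laws $\mu_{q_t}$. We say *lossless* for $k=1$ and *fully lossless* for $k=\infty$.

Repeated queries are excluded from the independence requirement because repeating an answer is the purpose of a cache.

**Plans.** A *layout* is a vector $\sigma\in\{0,\dots,s_{\max}\}^{\mathcal Q}$ with $\sum_q\sigma_q\le M$, where $\sigma_q=0$ means that $q$ is absent. Its *completion* replaces each zero $\sigma_q$ by an independent draw from $\nu_q$. A *$k$-plan* for $\nu$ is a distribution on layouts whose completion has $k$-wise independent coordinates with laws $\nu_q$. Its *hit vector* is given by $x_q=\Pr[\sigma_q>0]$. Let $\mathcal X_k(\nu)$ be the polytope of hit vectors of $k$-plans.

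For $k=1$, the requirement is simply

$$\Pr[\sigma_q=s]=x_q\,\nu_q(s)\qquad\text{for all }q\text{ and }s\ge1. \tag{1}$$

For example, let $M=3$ and let two queries have sizes uniform on $\{1,2\}$. Independent responses overflow with probability $1/4$. The plan that picks $(1,2)$ or $(2,1)$ at random always holds both.

**Learning objective.** The *saving* of a policy is $\mathbb E\sum_t C^*(q_t)\mathbb I\{\text{hit at }t\}$. Its regret is

$$\mathrm{Reg}(T)=\max_{x\in\mathcal X_1(\nu)}\ \mathbb E\sum_{t=1}^T C^*(q_t)\big(x_{q_t}-\mathbb I\{\text{hit at }t\}\big). \tag{2}$$

For i.i.d. requests with popularities $P(q)>0$, the benchmark in (2) equals $TV^*$, where

$$V^*=\max_{x\in\mathcal X_1(\nu)}\sum_q P(q)C^*(q)x_q. \tag{3}$$

**Comparison with previous work.** With deterministic sizes, $\mathcal X_1$ is the convex hull of the feasible caches, and (3) is the knapsack benchmark of Anonymous.

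## 4 Algorithm

### 4.1 Basic Cache with Known Length Laws

Suppose first that an optimal plan is known. Draw a layout $\sigma$ from it. For each $q$ with $\sigma_q>0$, wait for a response of size $\sigma_q$ and store it.

**Delayed release.** Serving this response immediately would favor common sizes, because they arrive sooner. The *Basic Cache* instead keeps missing on $q$ until every size in the support of $\nu_q$ has appeared. The release time is then independent of which size was the target, and (1) makes the answer unbiased.

**Practical limitations.** An estimate of $\nu_q$ cannot simply be substituted here. Any error in it biases the answers, and an unseen length receives no room at all. Checking the estimate against a second sample and discarding that sample on failure is also biased, since the check favors short responses.

### 4.2 Lossless Stream Cache

For $T\ge3$, set

$$m=\lceil (T/\ln T)^{1/3}\rceil,\qquad r=\lceil16m\ln T\rceil,\qquad n=rm.$$

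The first $2n$ requests to each query are misses. The next two steps are carried out separately for each query.

**Calibration.** Give each response of size $S$ the key $Z=S-U$, with $U$ independent and uniform on $[0,1)$. Keys have a continuous law, and $S=\lceil Z\rceil$. For $1\le c<m$, let $z_c$ be the $(rc)$-th largest key among the first $n$ responses. Put $z_{-1}=z_0=s_{\max}$ and $z_m=0$. A response has *class* $c\in\{1,\dots,m\}$ if $z_c<Z\le z_{c-1}$, so class 1 contains the longest responses.

Define $n$ slot sizes

$$B_q(j)=\big\lceil z_{\lceil j/r\rceil-2}\big\rceil,\qquad j=1,\dots,n.$$

Let $\hat\nu_q$ be the law of $B_q(j)$ for uniform $j$. Let $\hat C(q)$ be the average of the first $n$ costs.

**Stopped samples.** The next $n$ requests produce a list of classes, which we call *tickets*. Before each of these calls, test whether

$$\#\{\text{tickets of class at most }c\}<r(c+1)\qquad\text{for every }c=1,\dots,m. \tag{4}$$

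If so, the class of the coming response becomes a ticket, whatever it turns out to be. At the end, sort the tickets in increasing order and pad the list with blanks to length $n$.

The test precedes the response, so the expected ticket counts are exactly proportional to the class probabilities. The test also guarantees that any response whose class is the $j$-th ticket fits in slot $j$.

**Recommended layout.** Each query has a score $W_q$, initially zero, and an independent offset $\theta_q$ uniform on $[0,n)$. Its weight $w_q$ is the largest point of $\theta_q+n\mathbb Z$ not exceeding $W_q$. The Oracle takes the queries of positive weight and deterministically returns a $k$-plan for $\hat\nu$ on these queries that maximizes $\sum_q w_qx_q$.

**Algorithm 1: Lossless Stream Cache with parameter $k$**

Start with an empty cache and no targets. In round $t$, let $q=q_t$, and suppose this is the $i$-th request to $q$.

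1. If $i\le n$, miss and record the key and cost.
2. If $n<i\le2n$, evaluate (4) and miss. If (4) held, record the class as a ticket.
3. If $i>2n$, do the following.
   - If $q$ has a target and all $m$ classes have appeared among its responses in the current epoch, serve its stored response.
   - Otherwise miss. If the response is the first in this epoch to have the target class of $q$, store it.
   - Add $\hat C(q)$ to $W_q$.
4. If $w_q$ changed, start a new epoch.
   - Clear the cache and all targets, call the Oracle, and draw a fresh layout $\sigma$ from its plan.
   - For each $p$ with $\sigma_p>0$, draw $j$ uniformly from $\{j:B_p(j)=\sigma_p\}$. The target of $p$ is entry $j$ of its ticket list. A blank means no target.

**Computation.** For $k=1$, a layout is a path through the usual knapsack table, whose nodes record a query index and the space used so far. A plan is a unit flow satisfying (1). With $N'$ queries of positive weight, the Oracle is therefore a linear program with $O(N'Mm)$ variables. It is called at most $T/n=O(T^{1/3})$ times in expectation. We claim no efficient Oracle for $k\ge2$.

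### 4.3 Regret Analysis

The first theorem shows that (3) is the right benchmark. Write $\bar S(q)$ for the mean of $\nu_q$, and let

$$\mathcal F(M')=\Big\{x\in[0,1]^{\mathcal Q}:\sum_q x_q\bar S(q)\le M'\Big\}.$$

**Theorem 1 (The optimal lossless cache).** *Let requests be i.i.d.*

*(a) Every lossless policy has expected cost at least $T\big(\sum_qP(q)C^*(q)-V^*\big)$. This holds even if it knows the LLM and may make any number of calls, on any queries, in each round.*

*(b) The Basic Cache is lossless, and its regret is at most $\sum_q\sum_{s:\nu_q(s)>0}1/\nu_q(s)$.*

*(c) $\mathcal F(M-s_{\max})\cup\tfrac12\mathcal F(M)\subseteq\mathcal X_1(\nu)\subseteq\mathcal F(M)$.*

By (c), a lossless cache pays for the mean size of each response, plus room for at most one more response in the whole cache. The assumption $s_{\max}\le M$ is needed. If a response to $q$ exceeds $M$ with any positive probability, then (1) forces $x_q=0$, and the proof of (a) still applies.

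**Theorem 2 (Learning the optimum).** *Algorithm 1 with $k=1$ never exceeds the capacity and is lossless for every LLM. On every request sequence,*

$$\mathrm{Reg}(T)\le R_T:=3\ell n+\frac{4\ell T}{m}+5=O\big(\ell\,T^{2/3}\log^{1/3}T\big).$$

**Theorem 3 (Lower bounds).** *Let $T\ge27$, and consider any stream policy that is lossless for every LLM. It may know the costs and popularities.*

*(a) On some i.i.d. instance with three queries and $M=5$, it has $\mathrm{Reg}(T)\ge T^{2/3}/144$.*

*(b) On the two-query example of Section 3, with uniform i.i.d. requests and unit costs, it has $\mathrm{Reg}(T)\ge\big(\tfrac14\sqrt{T/\ln T}-1\big)/e$.*

The minimax regret is thus $\tilde\Theta(T^{2/3})$ for every fixed bound $\ell\ge2$. The Basic Cache has regret below 13 on the instances used in Theorem 3, so these lower bounds come from not knowing the length laws.

For the last result, a *sequential packing* is a possibly randomized procedure that adaptively chooses distinct queries and keeps one fresh response to each. It may choose another query only while at least $s_{\max}$ space is free. This is an overflow-free version of the adaptive policies of Dean et al. (2008). Its hit vector lists the probability that each query is chosen.

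**Theorem 4 (Joint distributions).** *For every $k$, Algorithm 1 is $k$-lossless for every LLM. For $k=\infty$, its saving on every request sequence is at least $\sum_tC^*(q_t)x_{q_t}-R_T$ for the hit vector $x$ of any sequential packing. In particular, its saving is at least*

$$\Big(1-3\sqrt{s_{\max}/M}\Big)\max_{x\in\mathcal X_1(\nu)}\sum_tC^*(q_t)x_{q_t}-R_T.$$

The proofs are in the Appendix.

## 5 Examples

The rule conjectured by Zhu et al. (2023) adds each fresh response to the cache and then evicts entries in increasing order of $P(q)C^*(q)/\text{size}$ until the rest fit. We evaluate it on two instances with uniform i.i.d. requests. In both, $s_{\max}/M$ can be arbitrarily small.

### 5.1 The rule is not optimal

Let $L\ge2$ divide $K$, and let $M=KL$. There are $K$ queries of cost 1, with size 1 with probability $1/L$ and size $L$ otherwise. There are $K$ more of cost $1/2$ and size $L$.

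Queries of the first kind always have the higher ratio and all fit together. Each therefore keeps its first response forever. In expectation, they leave room for at most $K/L$ queries of the second kind, so the long-run expected cost per round is at least $(1-1/L)/4$.

Another policy stores queries of the first kind only when their size is 1, alongside $K-K/L$ queries of the second kind. Its long-run cost is $1/(4L)$, which is smaller by a factor of at least $L-1$. This refutes the conjecture. The better policy wins by serving rare responses, which shows why cost alone is an inadequate objective.

### 5.2 The rule is not lossless

Let $M=|\mathcal Q|\ge2$, with unit costs. Each response has size 1 with probability $\varepsilon>0$ and size 2 otherwise.

Entries of size 1 are never evicted. Until every query has one, some query is uncached, and a new entry of size 1 appears with probability at least $\varepsilon/M$ per round. Almost surely, every answer is eventually short, although the LLM gives a short answer only with probability $\varepsilon$.

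## 6 Conclusion

With random response lengths, the best cache that preserves the model's distribution is described by a coupling of lengths. It can be learned without biasing any answer, at the optimal rate $T^{2/3}$ up to logarithms. We have not determined the optimal dependence on $\ell$. For $k\ge2$, the exact optimum over all policies and an efficient Oracle remain open.

## References

Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under review.

B. Dean, M. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 2008.

J. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. *SODA*, 2022.

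A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis. Optimistic no-regret algorithms for discrete caching. arXiv:2208.06414, 2022.

R. Niazadeh, R. Paes Leme, and J. Schneider. Combinatorial Bernoulli factories: Matchings, flows, and other polytopes. *STOC*, 2021.

G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. Learning to cache with no regrets. *INFOCOM*, 2019.

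B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 2016.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. *NeurIPS*, 2023. arXiv:2306.02003.

## Appendix

### A Plans and the proof of Theorem 1

**Lemma 1.**

*(a) $\mathcal X_k(\nu)$ is closed under setting coordinates to zero.*

*(b) If each $\nu'_q$ stochastically dominates $\nu''_q$, then $\mathcal X_k(\nu')\subseteq\mathcal X_k(\nu'')$.*

*(c) If each $\nu'_q$ is a law on $\{1,\dots,s_{\max}\}$ within total variation distance $\delta$ of $\nu_q$, then $x\in\mathcal X_1(\nu)$ implies $x/(1+\delta\ell)\in\mathcal X_1(\nu')$.*

*Proof.* (a) Removing a fixed query from every layout replaces its completed coordinate by an independent draw. This preserves $k$-wise independence.

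(b) Choose for each $q$ a random map that never increases a size and sends $\nu'_q$ to $\nu''_q$. Apply these maps independently to the nonzero coordinates of a layout. The result fits, and its completion has the law of the maps applied to the old completion.

(c) Take a plan for $x$ and delete an entry $\sigma_q=s$ with probability $(1-\nu'_q(s)/\nu_q(s))^+$. The event $\sigma_q=s$ now has mass $x_q\min\{\nu_q(s),\nu'_q(s)\}$. For each $q$ and $s$, add the layout containing only this entry, with mass $x_q(\nu'_q(s)-\nu_q(s))^+$. The added mass is at most $\delta\sum_qx_q\le\delta\ell$. Bring the total mass to $1+\delta\ell$ using the empty layout, and normalize. ∎

**Proof of Theorem 1(a).** Let $K_q$ count the calls on $q$, and set

$$x_q=\max\Big\{0,\ 1-\frac{\mathbb EK_q}{TP(q)}\Big\}.$$

Each call is chosen before its outcome is drawn. Hence the expected cost is

$$\sum_qC^*(q)\,\mathbb EK_q\ge T\sum_qP(q)C^*(q)(1-x_q).$$

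It suffices to show that $x\in\mathcal X_1(\nu)$.

Fix the policy's state before round $t$, together with all coins and potential LLM outputs for that round. These are independent of $q_t$. If the request $q$ would be answered by a response already stored at the start of the round, let $\sigma^t_q$ be its size. Otherwise let $\sigma^t_q=0$. Then $\sigma^t$ is a layout independent of $q_t$.

By losslessness, the expected number of answers of size $s$ to $q$ is $TP(q)\nu_q(s)$. Each such answer was either already stored or generated in its own round. The expected number of size-$s$ responses generated for $q$ is $\nu_q(s)\mathbb EK_q$. Therefore

$$TP(q)\nu_q(s)\le P(q)\sum_t\Pr[\sigma^t_q=s]+\nu_q(s)\,\mathbb EK_q.$$

For uniform $t$, this gives $\Pr[\sigma^t_q=s]\ge x_q\nu_q(s)$. Deleting entries at random yields equality, which is (1). ∎

For a stream policy, the vector just constructed is

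$$x_q=\frac{\mathbb E[\text{number of hits on }q]}{TP(q)},\qquad x\in\mathcal X_1(\nu). \tag{5}$$

**Proof of Theorem 1(b).** Draw in advance one potential response for each request. For a given request to $q$, let $D$ be the event that the earlier potential responses to $q$ include every size in the support of $\nu_q$. This event is independent of $\sigma$ and depends only on sizes.

Given $D$ and $\sigma_q=s$, the stored response has law $\mu_q(\cdot\mid s)$. By (1), the probability of a hit with answer $y$ is

$$\Pr[D]\sum_sx_q\nu_q(s)\mu_q(y\mid s)=x_q\Pr[D]\,\mu_q(y).$$

A miss also has law $\mu_q$, so the policy is lossless. The expected number of requests needed to see every size is at most $\sum_s1/\nu_q(s)$, which gives the regret bound. ∎

**Proof of Theorem 1(c).** Taking the expectation of $\sum_q\sigma_q\le M$ gives the last inclusion.

For $x\in\mathcal F(M')$, the point $y_{q,s}=x_q\nu_q(s)$ lies in the polytope

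$$\Big\{y\ge0:\ \sum_sy_{q,s}\le1\ \text{ for all }q,\quad\sum_{q,s}s\,y_{q,s}\le M'\Big\}.$$

This is a product of simplices cut by one halfspace. Each of its vertices lies on an edge of the product, so it is integral on all but at most one query. Write $y$ as a mixture of vertices, and round the fractional query at random according to its coordinates.

If $M'=M-s_{\max}$, the result fits and satisfies (1). If $M'=M$, keep either the integral part or the rounded query, each with probability $1/2$. The result fits and satisfies (1) for $x/2$. ∎

### B Algorithm 1 is exactly lossless

Fix the request sequence. For each query, draw in advance an infinite sequence of responses, costs and keys. The $i$-th request uses the $i$-th draw if it is a miss.

Let $\mathcal G$ be the information in the first $n$ draws of every query and in all offsets. It determines the classes, slots, weights, epochs and plans. Let $\omega_q$ consist of the later draws of $q$ and the coins used to choose its slots. Given $\mathcal G$, the variables $\omega_q$ and the layouts of the different epochs are mutually independent.

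Write $x^t$ for the hit vector of the plan in force in round $t$. Let $\alpha_q$ be the expected number of tickets of $q$ given $\mathcal G$, divided by $n$. Let $D_t$ be the event that all $m$ classes occur among the draws for earlier requests to $q_t$ in the same epoch.

**Lemma 2.** *Algorithm 1 respects the capacity, is $k$-lossless, and satisfies*

$$\Pr[\text{hit at }t\mid\mathcal G]=x^t_{q_t}\,\alpha_{q_t}\Pr[D_t\mid\mathcal G]. \tag{6}$$

*Proof.* **Capacity.** By (4), at most $r(c+1)$ tickets have class at most $c$. If the $j$-th ticket is $c$, then $j\le r(c+1)$, so $c-1\ge\lceil j/r\rceil-2$. Every response of class $c$ thus has size at most $\lceil z_{c-1}\rceil\le B_q(j)$. A stored response to $q$ therefore has size at most $\sigma_q$, and $\sum_q\sigma_q\le M$.

**One answer.** Condition on $\mathcal G$. Consider a round $t$ whose query $q$ has positive weight in the current epoch. All requests to $q$ in this epoch come after its first $2n$ requests. The answer depends only on $\omega_q$ and the current $\sigma_q$. Let $\Lambda_t(s)$ be its law when $\sigma_q$ is set to $s$. Clearly $\Lambda_t(0)=\mu_q$. We claim that

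$$\sum_{s\ge1}\hat\nu_q(s)\Lambda_t(s)=\mu_q. \tag{7}$$

Let $p_c$ be the probability of class $c$. The decision to record a ticket precedes its draw, so the expected number of tickets of class $c$ is $n\alpha_qp_c$. When $\sigma_q\sim\hat\nu_q$, the slot index is uniform on $\{1,\dots,n\}$. The target is then $c$ with probability $\alpha_qp_c$, independently of the draws in the epoch.

The event $D_t$ depends on those draws only through their classes. Given $D_t$, the first response of class $c$ therefore has law $\mu_q(\cdot\mid c)$. The probability of a hit with answer $y$ is

$$\Pr[D_t]\sum_c\alpha_qp_c\,\mu_q(y\mid c)=\alpha_q\Pr[D_t]\,\mu_q(y).$$

The decision to miss is independent of the current draw, so a miss also has law $\mu_q$. This proves (7). Equation (6) follows because the plan satisfies (1) for $\hat\nu$. For a query of nonpositive weight, both sides of (6) vanish.

**Several answers.** Take at most $k$ rounds with distinct queries, still conditioning on $\mathcal G$. First consider the rounds whose query has positive weight. Given the layouts, their answers are independent with laws $\Lambda_t(\sigma_{q_t})$, because they use different variables $\omega_q$.

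By (7), replacing a zero coordinate by an independent draw from $\hat\nu_q$ leaves their joint law unchanged. After this replacement, the relevant coordinates are independent with laws $\hat\nu_q$. Within an epoch this is the definition of a $k$-plan, and different epochs use independent layouts. Applying (7) again shows that these answers are independent with laws $\mu_{q_t}$.

Any other answer after calibration is a fresh draw from its own $\omega_q$, so it is an additional independent factor. The resulting product law does not depend on $\mathcal G$. Finally, the calibration answers are determined by $\mathcal G$ and are themselves independent draws from the correct laws. ∎

### C Proofs of Theorems 2 and 4

Put $\delta=3/m$. Let $\nu^\delta_q$ be obtained from $\nu_q$ by moving its lowest $\min\{\delta,1\}$ of probability mass to $s_{\max}$. It is within total variation distance $\delta$ of $\nu_q$, and

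$$\nu_q^\delta(S\ge s)=\min\{1,\ \nu_q(S\ge s)+\delta\}\qquad(s\le s_{\max}).$$

**Lemma 3.** *For every $k$ and $u\in\mathcal X_k(\nu^\delta)$, the saving of Algorithm 1 is at least*

$$\sum_tC^*(q_t)u_{q_t}-3\ell n-\frac{\ell T}m-5.$$

*Proof.* By Lemma 1(a), we may restrict attention to the at most $T$ requested queries. Neither $\nu^\delta_q$ nor $\hat\nu_q$ has mass below the smallest size in the support of $\nu_q$. All hit vectors below therefore have coordinate sum at most $\ell$.

**Step 1: Concentration.** We use the inequality of Dvoretzky, Kiefer and Wolfowitz (Massart, 1990): the empirical distribution function of $n$ independent samples has uniform error greater than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Hoeffding's inequality gives the same bound for the mean of variables in $[0,1]$. For $\varepsilon=1/(4m)$, this bound is at most $2/T^2$.

Let $E$ be the event that, for every query, the distribution function of the first $n$ keys and the mean of the first $n$ costs have error at most $1/(4m)$. Then $\Pr[E^c]\le4/T$, so $E^c$ contributes at most 4 to the loss. Fix calibration data in $E$. For each query,

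$$\Big|\Pr[\text{class}\le c]-\frac cm\Big|\le\frac1{4m}\qquad(0\le c\le m). \tag{8}$$

This has three consequences.

- Every class has probability at least $1/(2m)$.
- With probability at least $1-2/T^2$, for every $c$, at most $r(c+1/2)$ of the next $n$ draws have class at most $c$. Then (4) never fails. Hence $\alpha_q\ge1-2/T^2$.
- The law $\nu^\delta_q$ stochastically dominates $\hat\nu_q$. To see this, write $\hat\nu_q(S\ge s)=i/m$. If $i\le2$, this is at most $\delta$. Otherwise $\lceil z_{i-2}\rceil\ge s$, so (8) gives $\nu_q(S\ge s)\ge(i-2)/m-1/(4m)\ge i/m-\delta$.

By Lemma 1(b), $u\in\mathcal X_k(\hat\nu)$.

**Step 2: Choosing plans.** Let $g_t$ be the increment of the score vector in round $t$, and let $W^t=g_1+\dots+g_t$. These vectors do not depend on the offsets. Let $x(w)$ be the Oracle's hit vector for weights $w$. By Lemma 1(a), it maximizes $\langle w,x\rangle$ over all of $\mathcal X_k(\hat\nu)$.

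The weight vector $w^t$ after round $t$ has the same law as $W^t-\xi$, where $\xi$ is uniform on $[0,n)^{\mathcal Q}$. For fixed $\xi$, write $\Phi_t=\max_x\langle W^t-\xi,x\rangle$. Then

$$\Phi_0=0,\qquad \Phi_t-\Phi_{t-1}\le\langle g_t,x(W^t-\xi)\rangle,\qquad \Phi_T\ge\langle W^T,u\rangle-n\ell.$$

The algorithm uses $x^t=x(w^{t-1})$, and $\Pr[w^t\ne w^{t-1}]\le1/n$. Averaging over the offsets gives

$$\mathbb E\sum_t\langle g_t,x^t\rangle\ge\langle W^T,u\rangle-n\ell-T/n.$$

It also shows that the expected number of Oracle calls is at most $T/n$.

The first $2n$ requests to the queries contribute at most $2n\ell$ in total to the value of $u$. Replacing $\hat C$ by $C^*$ costs at most $T/(4m)$ on each side. Therefore

$$\mathbb E\sum_tC^*(q_t)x^t_{q_t}\ge\sum_tC^*(q_t)u_{q_t}-3n\ell-\frac Tn-\frac T{2m}. \tag{9}$$

**Step 3: Waiting for release.** When $h$ classes are missing, the next draw supplies one of them with probability at least $h/(2m)$. Seeing all classes thus takes at most $2m(1+\ln m)\le4m\ln T$ requests in expectation.

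Fix $\mathcal G$. For each epoch and each query of positive weight, the sum of $1-\Pr[D_t\mid\mathcal G]$ over its requests is at most $4m\ln T$. Weighting by the hit vector bounds the loss in one epoch by $4\ell m\ln T$. By (6), the saving falls short of the left side of (9) by at most

$$\frac2T+\frac Tn\cdot4\ell m\ln T\le1+\frac{\ell T}{4m}.$$

Since $\ell\ge1$ and $T/n\le T/(16m)$, adding the losses proves the lemma. ∎

**Proof of Theorem 2.** Lemma 2 gives feasibility and losslessness. For $x\in\mathcal X_1(\nu)$, Lemma 1(c) lets us apply Lemma 3 to $u=x/(1+\delta\ell)$. The scaling loses at most $\delta\ell T=3\ell T/m$. ∎

**Proof of Theorem 4.** Lemma 2 gives $k$-losslessness.

A sequential packing defines an $\infty$-plan for whichever length laws it is run on. Indeed, if all sizes are drawn in advance, the unexamined ones keep their product law given the run. We let the packing stop if it meets a size for which it is undefined.

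Couple its runs under $\nu$ and $\nu^\delta$ independently across queries, so that each size differs with probability at most $\delta$. The first run examines at most $\ell$ queries, so the runs agree with probability at least $1-\delta\ell$. The second run thus has a hit vector $u\in\mathcal X_\infty(\nu^\delta)$ with $u_q\ge x_q-\delta\ell$. Lemma 3 gives the first bound.

For the second bound, let $x\in\mathcal X_1(\nu)\subseteq\mathcal F(M)$ and $\rho=s_{\max}/M$. Independently mark each query $q$ with probability $x_q$ and give it a uniform time in $[0,1]$. Pack the marked queries in time order while at least $s_{\max}$ space is free.

Suppose $q$ is marked and has time $v<1-\rho$. The total size of the earlier marked queries has mean at most $vM$ and variance at most $\rho M^2$. By Chebyshev's inequality, $q$ is left out with probability at most $\min\{1,\rho/(1-\rho-v)^2\}$. Integrating over $v$, and counting all $v\ge1-\rho$ as failures, gives at most $\rho+2\sqrt\rho\le3\sqrt\rho$. This packing therefore has hit vector at least $(1-3\sqrt\rho)x$. ∎

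### D Proof of Theorem 3

**Part (a).** The idea is that a valuable query should always be cached, yet its length law decides which other query belongs beside it. That law can be learned only by missing on the valuable query.

Let $\varepsilon=T^{-1/3}/3\le1/9$. There are three equally popular queries $a,b_+,b_-$. Each has one short response of size 2 and one long response of size 3. The costs are deterministic, with

$$C^*(a)=1,\qquad C^*(b_\pm)=(1\pm\varepsilon)/4.$$

Query $b_\pm$ is long with probability $1/2\pm\varepsilon$. In instance $\tau\in\{+1,-1\}$, query $a$ is long with probability $1/2-\tau\varepsilon$. The instances differ in nothing else.

In instance $\tau$, a long response to $a$ can be paired with a short response to $b_\tau$, and conversely. Thus $3V^*\ge1+(1+\tau\varepsilon)/4$.

Write the vector in (5) as $(1-z,x_+,x_-)$. Since $M=5$, a layout contains at most two responses, and at most one long response. Taking expectations gives

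$$x_++x_-\le1+z, \tag{10}$$

$$(1-2\tau\varepsilon)(1-z)+(1+2\varepsilon)x_++(1-2\varepsilon)x_-\le2. \tag{11}$$

The saving is $\frac T3(1-z+v/4)$, where $v=(1+\varepsilon)x_++(1-\varepsilon)x_-$.

In instance $+1$, inequality (10) gives

$$v\le(1-\varepsilon)(1+z)+2\varepsilon x_+\le1+\varepsilon+z-\varepsilon(1-x_+).$$

In instance $-1$, inequality (11) and $x_-\le1$ give

$$v\le1-2\varepsilon+(1+2\varepsilon)z+\varepsilon(x_--x_+)\le1-\varepsilon+2z-\varepsilon x_+.$$

With superscripts marking the instance, the two regrets satisfy

$$R^+\ge\frac{Tz^+}6+\frac{\varepsilon T}{12}(1-x_+^+),\qquad R^-\ge\frac{\varepsilon T}{12}\,x_+^-. \tag{12}$$

Suppose both are below $\varepsilon T/48$. Then $x_+^+-x_+^->1/2$. By (5), $x_+$ is the expectation of a statistic with values in $[0,3]$. The laws of the two histories are therefore at total variation distance greater than $1/6$. By Pinsker's inequality, their relative entropy exceeds $1/18$.

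On the other hand, only calls on $a$ distinguish the instances. Each contributes relative entropy

$$2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le12\varepsilon^2.$$

By (12), the expected number of these calls in instance $+1$ is $Tz^+/3\le2R^+<\varepsilon T/24$. The chain rule bounds the relative entropy by $\varepsilon^3T/2=1/54$, a contradiction. One of the regrets is thus at least $\varepsilon T/48=T^{2/3}/144$. ∎

**Part (b).** Give each query one response of each size, and let $K\le T$ count the calls. On the stated instance $V^*=1$, so the regret is $\mathbb E_0K$.

Consider the alternative in which both queries have size 2 with probability $1/2+\gamma$, where $\gamma=1/(4\sqrt{T\ln T})$. At most one such response fits, so (5) gives $(x_1+x_2)(1/2+\gamma)\le1$. Hence

$$\mathbb E_\gamma K\ge T\Big(1-\frac1{1+2\gamma}\Big)\ge\gamma T.$$

Draw one potential size for every round, and encode it as $\xi_t=+1$ if long and $\xi_t=-1$ if short. The likelihood ratio of the alternative to the stated instance is

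$$\prod_t(1+2\gamma\xi_t)\le\exp\Big(2\gamma\sum_t\xi_t\Big).$$

Under the alternative, Hoeffding's inequality gives $\sum_t\xi_t\le2\gamma T+\sqrt{2T\ln T}$ with probability at least $1-1/T$. On this event the ratio is at most $\exp\big(1/(4\ln T)+1/\sqrt2\big)\le e$. Therefore $\gamma T\le\mathbb E_\gamma K\le e\,\mathbb E_0K+1$, which is the claimed bound. ∎
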